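\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bG}{\mathbb G}
\newcommand{\bF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\oa}{\mathsf a}
\newcommand{\ob}{\mathsf b}
\newcommand{\oc}{\mathsf c}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}

\begin{document}

\title{Mixed Linear-Quadratic Stochastic Control: the Filtrations That Admit a Deterministic Feedback of the State and Its Conditional Mean}
\author{Claude}
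\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-horizon linear-quadratic control of an It\^o system with bounded deterministic coefficients by two cooperating controllers. The second sees the driving Brownian motion, and the first is adapted to a given subfiltration. For the trivial subfiltration, Hu and Tang proved that the optimal control is a linear feedback of the state and its mean. We find all subfiltrations for which, for all data with the usual positivity, the optimal control is a feedback of the state and its conditional mean with bounded deterministic gains. They are the following. The first controller knows the whole past on a deterministic closed set of times. In each gap of this set it sees a deterministic projection of the noise increments, and on an initial part of the gap it also sees the remaining noise up to one unknown sign. For these filtrations, and with indefinite weights, uniform convexity of the cost is equivalent to regular solvability of two Riccati equations, which are in general coupled and which give the optimal feedback. For every other subfiltration, the feedback form fails for some system with two states and scalar controls.
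\end{abstract}

\section{Introduction and formulation of the problem}

Fix a horizon $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $\bF=(\cF_t)$. We write $\cF_{t,s}$ for the completed $\sigma$-field of the increments of $W$ on $[t,s]$. A prime denotes transposition, and $R\gg0$ means that $R\ge\delta I$ a.e.\ for some $\delta>0$. The $L^2$ norm of a random variable or a process is $\|\cdot\|$, and $(\cdot,\cdot)$ is the inner product of $L^2(\cF_T)$.

A control $u$ with two components $u^1\in\R^{l_1}$ and $u^2\in\R^{l_2}$ steers the $\R^n$-valued state
\begin{equation}\label{state}
dX_s=(AX_s+Bu_s)\,ds+\sum_{j=1}^d(C^jX_s+D^ju_s)\,dW^j_s,\qquad X_t=\xi\in L^2(\cF_t;\R^n),
\end{equation}
at the cost
\begin{equation}\label{cost}
J(t,\xi;u)=\E\Big[\int_t^T\big(\ang{QX,X}+2\ang{SX,u}+\ang{Ru,u}\big)ds+\ang{GX_T,X_T}\Big].
\end{equation}
All coefficients are bounded deterministic Borel functions of time, and $Q,R,G$ are symmetric. We put $l=l_1+l_2$ and stack the $C^j$ and the $D^j$ into $C\in\R^{nd\times n}$ and $D\in\R^{nd\times l}$. The data are \emph{standard} if $S=0$, $Q\ge0$, $G\ge0$ and $R=\mathrm{diag}(R^1,R^2)\gg0$.

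The information of the first controller is a complete right-continuous filtration $\bG=(\cG_t)$ with $\cG_t\subset\cF_t$. Nothing else is assumed about it. Since $\cG_T$ plays no role, we set $\cG_T=\cF_T$. The admissible set $\cU_t$ consists of the square-integrable controls on $[t,T]$ such that $u^1$ is $\bG$-progressive and $u^2$ is $\bF$-progressive. We write $E_t=\E[\,\cdot\,|\cG_t]$ and, for a process $f$,
\[
\ol f_t=E_tf_t,\qquad \wt f_t=f_t-\ol f_t.
\]
The same notation applies to an $\cF_t$-measurable variable when $t$ is fixed. The cost is \emph{uniformly convex} if, for some $\delta>0$,
\begin{equation}\label{uc}
J(0,0;u)\ge\delta\|u\|^2,\qquad u\in\cU_0.
\end{equation}
Extending controls by zero gives the same inequality on each $\cU_t$, so there is then a unique optimal control for each $(t,\xi)$. Standard data satisfy \eqref{uc}.

For $\bG=\bF$, standard problems are solved by one Riccati equation; see Wonham~\cite{Wonham} and Bismut~\cite{Bismut}. For trivial $\bG$, that is, for a deterministic first controller, Hu and Tang~\cite[Theorem 3.2]{HT} proved that standard problems have the optimal feedback
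\begin{equation}\label{HT}
u^{1*}=M^1\ol X,\qquad u^{2*}=M^2\wt X+M^3\ol X,
\end{equation}
with deterministic gains computed from two Riccati equations. The splitting into $\ol X$ and $\wt X$ also underlies mean-field control; see Yong~\cite{Yong} and, for indefinite weights, Sun~\cite{Sun}. It extends to conditional means given a common noise (Pham~\cite{Pham}, Graber~\cite{Graber}) or a Markov chain (Mei et al.~\cite{Mei}). Explicit solutions are also known in discrete time for intermittent reports~\cite{OAN} and for delays~\cite{QXZ}, and Stackelberg games have been studied with overlapping groups of Brownian coordinates~\cite{SWX}. Each of these works starts from a particular information pattern. For general information there are maximum principles~\cite{CA}, and for operator coefficients there are operator-valued Riccati equations~\cite{WY}. These do not say when a feedback as simple as \eqref{HT} is optimal.

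In this paper we extend the theorem of Hu and Tang to the largest class of filtrations for which it can hold. We describe an explicit class, called elementary, and prove two results.
\begin{itemize}
\item The form \eqref{HT}, with bounded deterministic gains, is optimal for all standard data if and only if $\bG$ is elementary (Theorem~\ref{class}).
\item If $\bG$ is elementary, then \eqref{uc} is equivalent to regular solvability of two Riccati equations, and these give the gains. No sign condition on the weights is needed (Theorem~\ref{synth}).
\end{itemize}
The class contains the trivial filtration, common noise and sampling. Apart from combinations of these, it has exactly one further ingredient, which is nonlinear: observation of the noise up to a global sign. The filtration of a Brownian motion known up to its sign was studied by Goswami and Rao~\cite{GR} and by Attal, Burdzy, \'Emery and Hu~\cite{ABEH}. To our knowledge, its role in control and the classification are both new. The necessity statement concerns deterministic gains and all standard data. It does not exclude random gains, or special data, for other filtrations.

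Section 2 defines elementary filtrations and proves necessity. Section 3 derives the Riccati equations and the optimal feedback. Section 4 gives particular cases and counterexamples, and Section 5 treats singular control weights.

\section{Necessary and sufficient condition on the filtration}

\subsection{Elementary filtrations}

\begin{definition}\label{elem}
Let the following deterministic objects be given:
\begin{itemize}
\item[\rm(a)] a closed set $Z\subset[0,T]$ containing $0$ and $T$; the components $(\alpha,\beta)$ of its complement are called \emph{gaps};
\item[\rm(b)] a Borel function $\Pi$ from $[0,T]$ to the orthogonal projections of $\R^d$, such that $\int_\alpha^t|I-\Pi_s|\,ds>0$ for each gap and each $t\in(\alpha,\beta)$;
\item[\rm(c)] for each gap, a time $\theta\in[\alpha,\beta]$.
\end{itemize}
In a gap, put $V_t=\int_\alpha^t\Pi\,dW$ and $H_t=\int_\alpha^t(I-\Pi)\,dW$. Set $\cG_t=\cF_t$ for $t\in Z$, and
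\[
\cG_t=\cF_\alpha\vee\sigma(V_r:\alpha\le r\le t)\vee\sigma(H_qH_r':\alpha\le q,r\le t\wedge\theta),\qquad t\in(\alpha,\beta).
\]
A filtration of this form is called \emph{elementary}.
\end{definition}

The matrices $H_qH_r'$ determine the path of $H$ up to time $t\wedge\theta$ except for its sign. The inequality in (b) is a normalization: if it fails, one enlarges $Z$. We define
\[
\Xi=I-\Pi\ \text{ on the intervals }(\alpha,\theta),\qquad \Xi=0\ \text{ elsewhere}.
\]

For $h\in L^2(0,T;\R^d)$, let $\cE(h)=\exp(\int_0^T\ang{h,dW}-\frac12\int_0^T|h|^2ds)$. The variables $\cE(h)$, with $h$ a step function supported in $[t,s]$, are total in $L^2(\cF_{t,s})$. We use the following facts on second quantization~\cite[Chapter 4]{Janson}. Let $U$ be a Borel function whose values are symmetric $d\times d$ contractions. There is a unique self-adjoint contraction $\Gamma(U)$ of $L^2(\cF_T)$ with $\Gamma(U)\cE(h)=\cE(Uh)$. It preserves each $L^2(\cF_{t,s})$. If $U$ is projection-valued, $\Gamma(U)$ is the conditional expectation given the process $\int U\,dW$. If $U$ is orthogonal, $\Gamma(U)$ substitutes $\int U\,dW$ for $W$. For a square-integrable adapted $n\times d$ matrix process $\sigma$,
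\begin{equation}\label{gammaint}
\Gamma(U)\int\sigma\,dW=\int\big(\Gamma(U)\sigma\big)U\,dW.
\end{equation}
To check \eqref{gammaint}, differentiate $\Gamma(U)\cE(h1_{[0,q]}+\varepsilon e1_{(q,r]})$ at $\varepsilon=0$, for $e\in\R^d$, and use density.

Fix a gap of an elementary filtration. Let $U_\pm$ be $I$ on $[0,\alpha]$, $\Pi\pm\Xi$ on $(\alpha,\beta)$, and $0$ afterwards. The operator $\Gamma(U_+)$ conditions on $\cF_\alpha$, $V$ and $H_{\cdot\wedge\theta}$. The operator $\Gamma(U_-)$ does the same and then reverses the sign of $H$. Hence
\begin{equation}\label{Et}
E_t=\tfrac12\big(\Gamma(U_+)+\Gamma(U_-)\big)\quad\text{on }L^2(\cF_t),\qquad t\in(\alpha,\beta).
\end{equation}
In particular $\bG$ is right-continuous, and
\begin{equation}\label{hidden}
E_sH_t=0,\qquad E_sV_t=V_t,\qquad \alpha<t\le s<\beta.
\end{equation}
Since $H_t\ne0$ by (b), we have $Z=\{t:\cG_t=\cF_t\}$.

\begin{theorem}\label{class}
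For any complete right-continuous subfiltration $\bG$ of $\bF$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\bG$ is elementary.
\item[\rm(ii)] For all standard data there are bounded deterministic $M^1,M^2,M^3$ such that, for every $x_0\in\R^n$, the optimal pair starting from $(0,x_0)$ satisfies \eqref{HT} a.e.
\item[\rm(iii)] For all standard data with $n=2$, $l_1=l_2=1$, $A=0$, $D=0$, $Q=0$ and $R=I$, the optimal pair starting at time $0$ from $(1,0)'$ satisfies the second relation in \eqref{HT} a.e., for some bounded deterministic $M^2,M^3$.
\item[\rm(iv)] For all standard data and each $t$ there are symmetric matrices $P_1,P_2$ such that
\[
\inf_{u\in\cU_t}J(t,\xi;u)=\E\ang{P_1\wt\xi,\wt\xi}+\E\ang{P_2\ol\xi,\ol\xi},\qquad \xi\in L^2(\cF_t;\R^n).
\]
\end{itemize}
\end{theorem}

Clearly (ii) implies (iii). Theorem~\ref{synth} below shows that (i) implies (ii) and (iv). In the rest of this section we prove that each of (iii) and (iv) implies (i).

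\subsection{Splitting of the conditional expectation}

\begin{lemma}\label{split}
Assume {\rm(iii)} or {\rm(iv)}. Let $0<t<s<T$ with $\cG_t\ne\cF_t$. There are unique orthogonal projections $\oa_{t,s}$ and $\ob_{t,s}$ of $L^2(\cF_{t,s})$ such that
\begin{equation}\label{ab}
E_s(Y\Psi)=\ol Y\,\oa_{t,s}\Psi+\wt Y\,\ob_{t,s}\Psi,\qquad Y\in L^2(\cF_t),\ \Psi\in L^2(\cF_{t,s}),
\end{equation}
where $\ol Y=E_tY$ and $\wt Y=Y-E_tY$.
\end{lemma}

\begin{proof}
For $\Phi,\Psi\in L^2(\cF_{t,s})$, define an operator on $L^2(\cF_t)$ by
\[
\cS_{\Phi,\Psi}Y=\E\big[\Phi\,E_s(Y\Psi)\,\big|\,\cF_t\big].
\]
By independence its norm is at most $\|\Phi\|\|\Psi\|$, and its adjoint is $\cS_{\Psi,\Phi}$. We show that it is a linear combination of $E_t$ and $I-E_t$.

\emph{Step 1: a family of test problems.} Let $h$ and $g$ be step functions supported in $[0,s]$ and $[t,s]$ respectively. Put
\[
Y=\cE(h1_{[0,t]}),\quad \Psi=\cE(h1_{[t,s]}),\quad \Phi_r=\cE(g1_{[r,s]}),\quad \Phi=\Phi_t,
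\]
and let $\mathcal L$ be the span of $\ol Y$ and $\wt Y$. We claim that
\begin{equation}\label{claim}
\cS_{\Phi,\Psi}Y\in\mathcal L.
\end{equation}
Take $\varepsilon\ge0$, $s_1\in(s,T)$ and $\rho=(s_1-s)^{-1/2}$. Consider the system
\[
dX^1_r=X^1_r\ang{h,dW_r},\qquad
dX^2_r=\big(\rho1_{[s,s_1]}u^1_r+\varepsilon1_{[t,s]}u^2_r\big)dr+X^2_r\ang{g,dW_r},
\]
with cost $\|u\|^2+\E(X^1_T+X^2_T)^2$. These data are of the type allowed in (iii). Put $\cA=\rho^2\int_s^{s_1}E_r\,dr$, a nonnegative contraction of $L^2(\cF_T)$.

Suppose that (iii) holds, and take $\varepsilon>0$ and $X_0=(1,0)'$. By variation of constants,
\[
\zeta:=X^1_T+X^2_T=Y\Psi+\rho\int_s^{s_1}u^1_r\,dr+\varepsilon\int_t^s\Phi_ru^2_r\,dr.
\]
The first-order conditions are $u^1_r=-\rho E_r\zeta$ on $[s,s_1]$ and $u^2_r=-\varepsilon p_r$ on $[t,s]$, where $p_r=\E[\Phi_r\zeta|\cF_r]$. Thus the optimal $\zeta$ is
\[
\zeta=(I+\cA+\varepsilon^2\mathcal K)^{-1}(Y\Psi),\qquad
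\mathcal K\eta=\int_t^s\Phi_r\,\E[\Phi_r\eta|\cF_r]\,dr,
\]
and $\mathcal K$ is bounded and nonnegative. By (iii),
\[
-\varepsilon p_r=M^2(r)\wt X_r+M^3(r)\ol X_r\quad\text{for a.e. }r\in(t,s).
\]
Let $r\downarrow t$ along a sequence of such times on which the bounded gains converge. We have $X_r\to(Y,0)'$ in $L^2$, and $E_r\to E_t$ strongly. Also $p_r=(\Phi_r/\Phi)\E[\Phi\zeta|\cF_r]\to p_t$ a.s. Hence $p_t=\E[\Phi\zeta|\cF_t]\in\mathcal L$. The map $\zeta\mapsto p_t$ is continuous in $L^2$, and $\mathcal L$ is closed. Letting $\varepsilon\to0$ gives
\begin{equation}\label{inL}
\E\big[\Phi\,(I+\cA)^{-1}(Y\Psi)\,\big|\,\cF_t\big]\in\mathcal L.
\end{equation}

Suppose instead that (iv) holds, and take $\varepsilon=0$. The value at $(t,\xi)$ is $((I+\cA)^{-1}\eta,\eta)$ with $\eta=\xi^1\Psi+\xi^2\Phi$. Comparing the terms that are bilinear in $\xi^1$ and $\xi^2$ shows that the variable in \eqref{inL} equals $(P_1)_{12}\wt Y+(P_2)_{12}\ol Y$. So \eqref{inL} holds in this case too.

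As $s_1\downarrow s$, we have $\cA\to E_s$ strongly. Therefore $(I+\cA)^{-1}\to I-\frac12E_s$ strongly, and \eqref{inL} gives $\E[\Phi\Psi]\,Y-\frac12\cS_{\Phi,\Psi}Y\in\mathcal L$. This proves \eqref{claim}.

\emph{Step 2: the coefficients do not depend on $Y$.} Fix $\Phi,\Psi$ as above and write $\cS=\cS_{\Phi,\Psi}$. For step functions $k$ supported in $[0,t]$, put $Y_k=\cE(k)$. Step 1 applies to both $\cS$ and $\cS^*$, so
\[
\cS Y_k=\lambda_k\ol Y_k+\mu_k\wt Y_k,\qquad \cS^*Y_k=\lambda^*_k\ol Y_k+\mu^*_k\wt Y_k
\]
with real coefficients. Taking $k=0$ shows that $\cS1$ and $\cS^*1$ are constants. Both equal $\lambda:=(\cS1,1)$. Then $\lambda_k=(\cS Y_k,1)=(Y_k,\cS^*1)=\lambda$, and likewise $\lambda_k^*=\lambda$. By totality, $E_t\cS=E_t\cS^*=\lambda E_t$. Taking adjoints gives $\cS E_t=\cS^*E_t=\lambda E_t$. It follows that
\[
\cS\wt Y_k=\mu_k\wt Y_k,\qquad \cS^*\wt Y_k=\mu_k^*\wt Y_k.
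\]
Since $\cG_t\ne\cF_t$, there is $k_0$ with $\wt Y_{k_0}\ne0$. Put $\mu=\mu^*_{k_0}$. The last display gives $\mu_k=\mu$ whenever $(\wt Y_k,\wt Y_{k_0})\ne0$. Thus, for any $k$, the real-analytic function
\[
\R\ni x\longmapsto(\cS-\mu)\wt Y_{k_0+x(k-k_0)}\in L^2(\cF_t)
\]
vanishes near $0$, and hence at $1$. We conclude that $\cS=\lambda E_t+\mu(I-E_t)$.

\emph{Step 3: conclusion.} By bilinearity and continuity, every $\cS_{\Phi,\Psi}$ has this form. Both $E_t$ and $I-E_t$ are nonzero on $L^2(\cF_t)$, so $\lambda$ and $\mu$ are uniquely determined bounded bilinear forms in $(\Phi,\Psi)$. The operators representing them satisfy \eqref{ab}. They are orthogonal projections because $E_s$ is one.
\end{proof}

\subsection{Identification of the filtration}

The next lemma is the classical description of factorizable vectors in a continuous tensor product; see Araki and Woods~\cite{AW} and the survey~\cite{Tsirelson}. Its use below to identify a factorizable operator is also a standard device of that theory. We include a proof.

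\begin{lemma}\label{factor}
Let $v_{q,r}\in L^2(\cF_{q,r})$, for $t\le q<r\le s$, have mean one and satisfy $v_{q,r}=v_{q,m}v_{m,r}$ for $q<m<r$. Then there is $f\in L^2(t,s;\R^d)$ such that $v_{q,r}=\cE(f1_{[q,r]})$.
\end{lemma}

\begin{proof}
Let $v=v_{t,s}$, and let $\int\ang{f,dW}$ be its component in the first Wiener chaos. By independence, $v_{q,r}=\E[v|\cF_{q,r}]$. For a partition of $[t,s]$ into intervals $I_k$, the corresponding factors are therefore
\[
v_k=1+\int_{I_k}\ang{f,dW}+e_k,
\]
with $e_k$ in the chaoses of order at least two. The $e_k$ are projections of $v$ on mutually orthogonal subspaces, so $\sum_k\|e_k\|^2\le\|v\|^2$. For bounded $h$, the part of $\cE(h1_{I_k})$ of order at least two has norm $O(|I_k|)$. Hence
\[
\E[v\,\cE(h)]=\prod_k\Big(1+\int_{I_k}\ang{f,h}\,dr+O(|I_k|\,\|e_k\|)\Big).
\]
As the mesh tends to zero, $\sum_k|I_k|\|e_k\|\le\|v\|(\sum_k|I_k|^2)^{1/2}\to0$. So the product tends to $\exp\int_t^s\ang{f,h}\,dr=\E[\cE(f)\cE(h)]$. Thus $v=\cE(f)$, and conditioning gives the formula for $v_{q,r}$.
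\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{class}]
Assume (iii) or (iv), and let $Z=\{t:\cG_t=\cF_t\}$. This set contains $0$ and $T$. It is closed under increasing limits because $\bF$ is left-continuous, and under decreasing limits because both filtrations are right-continuous. Fix a gap $(\alpha,\beta)$. All times below lie in it.

\emph{Step 1: a multiplicative family.} Put $\oc_{t,s}=\oa_{t,s}-\ob_{t,s}$. On the space $L^2(\cF_s)=L^2(\cF_t)\otimes L^2(\cF_{t,s})$, formula \eqref{ab} reads
\[
E_s=I\otimes\ob_{t,s}+E_t\otimes\oc_{t,s}.
\]
For $t<s<r$, apply this first to $(s,r)$ and then to $(t,s)$, and compare with the formula for $(t,r)$. Since $I$ and $E_t$ are linearly independent on $L^2(\cF_t)$, we obtain
\begin{equation}\label{cocycle}
\oc_{t,r}=\oc_{t,s}\otimes\oc_{s,r},\qquad
\ob_{t,r}=I\otimes\ob_{s,r}+\ob_{t,s}\otimes\oc_{s,r}.
\end{equation}

\emph{Step 2: $\ob_{t,s}1=0$.} Put $\chi_{t,s}=\ob_{t,s}1$. Since $\oa_{t,s}1=1$, we have $\oc_{t,s}1=1-\chi_{t,s}$, and
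\begin{equation}\label{chi}
E_sY=\ol Y+\wt Y\chi_{t,s},\qquad Y\in L^2(\cF_t).
\end{equation}
Let $\kappa_{t,s}=\E[1-\chi_{t,s}]$. By \eqref{cocycle}, $\kappa_{t,r}=\kappa_{t,s}\kappa_{s,r}$. As $I-\ob_{t,s}$ is a projection, $\kappa_{t,s}=\|1-\chi_{t,s}\|^2$. Together with \eqref{chi}, this shows that
\[
\kappa_{t,s}=0\iff\cF_t\subset\cG_s.
\]
Suppose that this happens. Let $q$ be the largest time in $[t,s]$ with $\cF_q\subset\cG_s$; it exists by left-continuity of $\bF$. We have $q<s$ because $s\notin Z$. For $q<r<s$ we have $\kappa_{q,s}=0$ and $\kappa_{r,s}\ne0$, so $\kappa_{q,r}=0$. Thus $\cF_q\subset\bigcap_{r>q}\cG_r=\cG_q$, which contradicts $q\notin Z$.

Hence $\kappa_{t,s}>0$ throughout the gap. Lemma~\ref{factor} gives $1-\chi_{t,s}=\kappa_{t,s}\cE(f)$ for some $f$. Choose a bounded $Y$ with $\wt Y\ne0$. By \eqref{chi}, the product of the independent variables $\wt Y$ and $\chi_{t,s}$ is bounded. So $\chi_{t,s}$ is bounded, which forces $f=0$. Then $1-\chi_{t,s}=\kappa_{t,s}$ and $\kappa_{t,s}=\kappa_{t,s}^2$. Therefore $\kappa_{t,s}=1$ and $\chi_{t,s}=0$.

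\emph{Step 3: the two projections are orthogonal.} By \eqref{ab} with $Y=1$, the range of $\oa_{t,s}$ is $L^2(\cG_s\cap\cF_{t,s})$. For a bounded $\Psi$ in this range and $Y\in L^2(\cF_t)$, Step 2 gives
\[
\wt Y\,\ob_{t,s}\Psi=E_s(\wt Y\Psi)=\Psi\,E_s\wt Y=0.
\]
So $\ob_{t,s}\oa_{t,s}=0$. Omitting the subscripts, we get
\begin{equation}\label{poly}
\oc^3=\oc,\qquad \oa=\tfrac12(\oc^2+\oc),\qquad \ob=\tfrac12(\oc^2-\oc).
\end{equation}

\emph{Step 4: $\oc$ is a second quantization.} Fix $t<s$ and $h\in L^2(t,s;\R^d)$. The variables $\oc_{q,r}\cE(h1_{[q,r]})$ are multiplicative by \eqref{cocycle}. They have mean one because $\oc_{q,r}$ is self-adjoint and fixes $1$. Lemma~\ref{factor} gives an element $Uh$ of $L^2(t,s;\R^d)$ such that
\[
\oc_{q,r}\cE(h1_{[q,r]})=\cE\big((Uh)1_{[q,r]}\big),\qquad t\le q<r\le s.
\]
Self-adjointness of $\oc_{t,s}$ gives $\int\ang{Uh,k}\,dr=\int\ang{h,Uk}\,dr$ for all $h,k$. So $U$ is linear and symmetric, and it is bounded by the closed graph theorem.

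By \eqref{cocycle} and $\oc1=1$, the operator $\oc_{t,s}$ restricts to $\oc_{q,r}$ on $L^2(\cF_{q,r})$. Hence $U$ commutes with multiplication by indicators of intervals. It is therefore multiplication by a bounded Borel symmetric matrix function. The functions obtained for different $(t,s)$ agree a.e.\ on overlaps, and so define one function $U$ on $(\alpha,\beta)$. By \eqref{poly}, $U^3=U$ a.e. Thus
\[
\Pi:=\tfrac12(U^2+U),\qquad \Xi:=\tfrac12(U^2-U)
\]
are orthogonal projections with $\Pi\,\Xi=0$, after a change on a null set. On $L^2(\cF_{t,s})$ we have
\begin{equation}\label{cgamma}
\oc_{t,s}=\Gamma(\Pi-\Xi),\qquad \oc_{t,s}^2=\Gamma(\Pi+\Xi).
\end{equation}

\emph{Step 5: the time $\theta$.} Insert $2\ob=\oc^2-\oc$ in the second identity of \eqref{cocycle} and use the first. The result is
\[
(I-\oc_{t,s}^2)\otimes\ob_{s,r}=0,\qquad t<s<r.
\]
By \eqref{cgamma}, either $\Pi+\Xi=I$ a.e.\ on $(t,s)$, or $\Xi=0$ a.e.\ on $(s,r)$. Let $\theta$ be the largest time in $[\alpha,\beta]$ such that $\Pi+\Xi=I$ a.e.\ on $(\alpha,\theta)$. If $\theta<s<\beta$, the first alternative fails for $t$ close to $\alpha$, so $\Xi=0$ a.e.\ on $(s,\beta)$. Hence $\Xi=(I-\Pi)1_{(\alpha,\theta)}$ a.e.\ on the gap.

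\emph{Step 6: conclusion.} Let $Y\in L^2(\cF_\alpha)$ and $\Psi\in L^2(\cF_{t,s})$ with $\alpha<t<s$. Since $\cF_\alpha\subset\cG_t$, formulas \eqref{ab}, \eqref{poly} and \eqref{cgamma} give
\[
E_s(Y\Psi)=Y\,\oa_{t,s}\Psi=\tfrac12\big(\Gamma(U_+)+\Gamma(U_-)\big)(Y\Psi).
\]
These products, as $t$ ranges over $(\alpha,s)$, are total in $L^2(\cF_s)$. So $E_s$ is given by \eqref{Et}, and $\cG_s$ is the $\sigma$-field of Definition~\ref{elem}. The inequality in (b) holds because $s\notin Z$. There are countably many gaps, so the functions $\Pi$ combine into one Borel function.
\end{proof}

\section{Synthesis of the optimal control}

In this section $\bG$ is elementary, and the weights may be indefinite.

\subsection{Ansatz}

For a process $f$, write $f^{(1)}=\wt f$ and $f^{(2)}=\ol f$. We look for a value function of the form
\[
\cP_t(\xi)=\E\ang{P_1(t)\wt\xi,\wt\xi}+\E\ang{P_2(t)\ol\xi,\ol\xi}.
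\]
At the end of a gap the hidden part of the state becomes known, so $P_1$ should meet $P_2$ there. Put $z(t)=\min(Z\cap[t,T])$. We consider pairs
\begin{equation}\label{pair}
P_2(t)=G+\int_t^TN_2\,ds,\qquad P_1(t)=P_2(z(t))+\int_t^{z(t)}N_1\,ds,
\end{equation}
where $N_1,N_2$ are bounded Borel symmetric matrix functions. Then $P_1=P_2$ on $Z$, and the values of $N_1$ on $Z$ are irrelevant. Using Kronecker products, define
\begin{equation}\label{hat}
\widehat P_1=\Xi\otimes P_2+(I-\Xi)\otimes P_1,\qquad
\widehat P_2=\Pi\otimes P_2+(I-\Pi)\otimes P_1.
\end{equation}
Let $\iota_2=I_l$, and let $\iota_1\in\R^{l\times l_2}$ be the inclusion of the last $l_2$ coordinates. For $i=1,2$, set
\begin{align*}
F_i&=A'P_i+P_iA+C'\widehat P_iC+Q,\\
L_i&=\iota_i'\big(B'P_i+D'\widehat P_iC+S\big),\\
\Lambda_i&=\iota_i'\big(R+D'\widehat P_iD\big)\iota_i.
\end{align*}
For $u\in\cU_t$, put $u_{[1]}=\wt{u^2}$ and $u_{[2]}=\ol u$. Since $\wt{u^1}=0$, we have $u^{(i)}=\iota_iu_{[i]}$.

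\begin{lemma}\label{identity}
Let $u\in\cU_t$ have state $X$. Put $f=AX+Bu$, and let $\sigma$ be the matrix with columns $C^jX+D^ju$. In each gap,
\begin{equation}\label{filter}
\begin{aligned}
d\ol X&=\ol f\,ds+\big(\ol\sigma\,\Pi+\wt\sigma\,\Xi\big)\,dW,\\
d\wt X&=\wt f\,ds+\big(\ol\sigma(I-\Pi)+\wt\sigma(I-\Xi)\big)\,dW.
\end{aligned}
\end{equation}
For every pair \eqref{pair},
\begin{multline}\label{costid}
J(t,\xi;u)=\cP_t(\xi)+\sum_{i=1}^2\E\int_t^T\Big(\ang{(F_i-N_i)X^{(i)},X^{(i)}}\\
+2\ang{L_iX^{(i)},u_{[i]}}+\ang{\Lambda_iu_{[i]},u_{[i]}}\Big)ds.
\end{multline}
\end{lemma}

\begin{proof}
By \eqref{Et} and \eqref{gammaint}, the process $\ol X$ has drift $\ol f$ and diffusion coefficient
\[
\ol\sigma\,\Pi+\tfrac12\big[\big(\Gamma(U_+)-\Gamma(U_-)\big)\sigma\big]\,\Xi.
\]
If $\Xi_s\ne0$, then $U_+=I$ on $[0,s]$, so $\Gamma(U_+)\sigma_s=\sigma_s$. The second term is therefore $\wt\sigma\,\Xi$. This proves the first equation of \eqref{filter}, and subtraction gives the second.

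Put $\Delta=P_1-P_2$. Every entry of a barred process is orthogonal to every entry of a tilded one at the same time. Hence
\[
\cP_s(X_s)=\E\ang{P_2X_s,X_s}+\phi(s),\qquad \phi(s)=\E\ang{\Delta\wt X_s,\wt X_s}.
\]
The first term is absolutely continuous on $[t,T]$, with derivative
\[
\sum_{i=1}^2\E\Big[-\ang{N_2X^{(i)},X^{(i)}}+2\ang{P_2X^{(i)},f^{(i)}}+\mathrm{tr}\big((\sigma^{(i)})'P_2\sigma^{(i)}\big)\Big].
\]
In a gap, It\^o's formula and \eqref{filter} show that $\phi$ has derivative
\begin{multline*}
\E\Big[-\ang{(N_1-N_2)\wt X,\wt X}+2\ang{\Delta\wt X,\wt f}\\
+\mathrm{tr}\big((I-\Pi)\ol\sigma'\Delta\ol\sigma\big)+\mathrm{tr}\big((I-\Xi)\wt\sigma'\Delta\wt\sigma\big)\Big].
\end{multline*}
This expression is integrable on $[t,T]$. It vanishes on $Z$, where $\Delta=0$ and $\wt X=0$. At the right end of a gap, $\phi\to0$ because $\Delta\to0$. At a left end $\alpha\ge t$, $\phi\to0$ because $\|\wt X_s\|\le\|X_s-X_\alpha\|$. Summing over the gaps, the integral of this expression over $[t,T]$ is $-\phi(t)$.

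Add the two derivatives. The stacked columns of $\sigma^{(i)}$, which form the vector $CX^{(i)}+Du^{(i)}$, receive the weight $\widehat P_i$ of \eqref{hat}. The running cost also splits into its barred and tilded parts. Integrating over $[t,T]$ and adding the running cost gives \eqref{costid}.
\end{proof}

The integrand in \eqref{costid} is a complete square if $N_i=F_i-L_i'\Lambda_i^{-1}L_i$. This gives the two Riccati equations
\begin{equation}\label{ric}
\left\{
\begin{aligned}
\dot P_1+F_1-L_1'\Lambda_1^{-1}L_1&=0&&\text{in each gap }(\alpha,\beta),&P_1(\beta-)&=P_2(\beta),\\
\dot P_2+F_2-L_2'\Lambda_2^{-1}L_2&=0&&\text{on }[0,T],&P_2(T)&=G,
\end{aligned}
\right.
\end{equation}
with $P_1=P_2$ on $Z$. They are understood in the integral form \eqref{pair}. A solution is \emph{regular} if $\Lambda_2\gg0$ on $[0,T]$ and $\Lambda_1\gg0$ on $[0,T]\setminus Z$.

\subsection{Solvability and the optimal feedback}

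We solve \eqref{ric} by successive improvement of feedback laws. The argument follows the one used by Sun, Li and Yong~\cite{SLY} for a single Riccati equation.

A \emph{gain} is a pair of bounded Borel functions $\Theta_1\in\R^{l_2\times n}$ and $\Theta_2\in\R^{l\times n}$. Given $w\in\cU_t$, the relations
\begin{equation}\label{loop}
u_{[i]}=\Theta_iX^{(i)}+w_{[i]},\qquad i=1,2,
\end{equation}
together with \eqref{state} determine a unique pair $(X,u)$ with $u\in\cU_t$, and
\begin{equation}\label{est}
\sup_s\|X_s\|+\|u\|\le c\,(\|\xi\|+\|w\|).
\end{equation}
This follows by Picard iteration and Gronwall's inequality, since $E_s$ is a contraction of $L^2$. Conversely, every $u\in\cU_t$ has the form \eqref{loop} for a unique $w$.

The \emph{Lyapunov pair} of the gain is the solution of \eqref{pair} with
\[
N_i=F_i+L_i'\Theta_i+\Theta_i'L_i+\Theta_i'\Lambda_i\Theta_i.
\]
This is a linear backward Volterra system for $(P_1,P_2)$ with bounded coefficients, so it has a unique bounded solution. For this pair and the control \eqref{loop}, formula \eqref{costid} becomes
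\begin{equation}\label{lyap}
J(t,\xi;u)=\cP_t(\xi)+\sum_{i=1}^2\E\int_t^T\big\langle 2(L_i+\Lambda_i\Theta_i)X^{(i)}+\Lambda_iw_{[i]},\,w_{[i]}\big\rangle\,ds.
\end{equation}

To read off $P_1$ and $P_2$ separately, we use two test variables. Put $\eta_2=1$. For $t$ in a gap $(\alpha,\beta)$, let $\eta_1$ be a nonzero coordinate of $H_t$, normalized in $L^2$. By \eqref{hidden}, $E_s\eta_1=0$ for $s\in[t,\beta)$. In particular,
\begin{equation}\label{read}
\cP_t(\eta_ix)=\ang{P_i(t)x,x},\qquad x\in\R^n,
\end{equation}
where $t\notin Z$ if $i=1$.

\begin{lemma}\label{improve}
Assume \eqref{uc}, and let $(P_1,P_2)$ be the Lyapunov pair of a gain.
\begin{itemize}
\item[\rm(a)] $\Lambda_2\ge\delta I$ a.e.\ on $[0,T]$, and $\Lambda_1\ge\delta I$ a.e.\ off $Z$.
\item[\rm(b)] $P_i\ge-c_0I$ for $i=1,2$, where $c_0$ does not depend on the gain.
\item[\rm(c)] Let $\Theta_i^+=-\Lambda_i^{-1}L_i$, with $\Theta_1^+=0$ on $Z$. The Lyapunov pair of this gain satisfies $P_i^+\le P_i$ for $i=1,2$.
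\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\xi=0$ and $w=1_{[t,t+\varepsilon]}\eta_i\iota_ie$, where $e$ is a unit vector. If $i=1$, take $[t,t+\varepsilon]$ inside a gap. Then $w_{[i]}=1_{[t,t+\varepsilon]}\eta_ie$, and the other component of $w$ vanishes. By \eqref{est}, $\sup_s\|X_s\|=O(\varepsilon^{1/2})$. Hence \eqref{lyap} and \eqref{loop} give
\[
J(t,0;u)=\int_t^{t+\varepsilon}\ang{\Lambda_ie,e}\,ds+O(\varepsilon^{3/2}),\qquad
\|u\|^2\ge\E\int_t^{t+\varepsilon}|u|^2ds=\varepsilon+O(\varepsilon^{3/2}).
\]
Use \eqref{uc}, divide by $\varepsilon$, and let $\varepsilon\to0$ at a Lebesgue point $t$ of $\Lambda_i$.

(b) The cost is a quadratic form in $(\xi,u)$, bounded uniformly in $t$. By \eqref{uc},
\[
J(t,\xi;u)\ge\delta\|u\|^2-c\|u\|\|\xi\|-c\|\xi\|^2\ge-c_0\|\xi\|^2,
\]
with constants depending only on the data and $\delta$. Take $w=0$ in \eqref{lyap} and use \eqref{read}. On $Z$, use $P_1=P_2$.

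(c) Let $u$ be generated by the new gain without an additive term. Its cost is $\cP_t^+(\xi)$. Relative to the old gain, it has the form \eqref{loop} with $w_{[i]}=(\Theta_i^+-\Theta_i)X^{(i)}$. Moreover $(L_i+\Lambda_i\Theta_i)X^{(i)}=-\Lambda_iw_{[i]}$; for $i=1$, both sides vanish on $Z$. Thus \eqref{lyap} and (a) give
\[
\cP_t^+(\xi)=\cP_t(\xi)-\sum_{i=1}^2\E\int_t^T\ang{\Lambda_iw_{[i]},w_{[i]}}\,ds\le\cP_t(\xi).
\]
We conclude as in (b).
\end{proof}

\begin{theorem}\label{synth}
Let $\bG$ be elementary. The cost is uniformly convex if and only if \eqref{ric} has a regular solution. In that case the regular solution is unique. For every $(t,\xi)$, the unique optimal control is
\[
u^{1*}=M^1\ol X,\qquad u^{2*}=M^2\wt X+M^3\ol X,
\]
where
\[
\begin{pmatrix}M^1\\M^3\end{pmatrix}=-\Lambda_2^{-1}L_2,\qquad
M^2=-\Lambda_1^{-1}L_1\ \text{ off }Z,\qquad M^2=0\ \text{ on }Z.
\]
In each gap, the optimal pair $(\ol X,\wt X)$ solves the closed linear system obtained by inserting this feedback in \eqref{filter}. The optimal value is $\cP_t(\xi)$. In particular, it is $\ang{P_2(0)x_0,x_0}$ for the initial pair $(0,x_0)$.
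\end{theorem}

\begin{proof}
Assume \eqref{uc}. Start from the zero gain and apply Lemma~\ref{improve}(c) repeatedly. The Lyapunov pairs $(P_1^k,P_2^k)$ decrease and are bounded below. So they are uniformly bounded and converge pointwise to a pair $(P_1,P_2)$. By Lemma~\ref{improve}(a), the limit satisfies $\Lambda_i\ge\delta I$ on the required sets, and the gains converge boundedly a.e.\ on these sets to $-\Lambda_i^{-1}L_i$. Dominated convergence in \eqref{pair} shows that the limit is a regular solution of \eqref{ric}.

Conversely, let $(P_1,P_2)$ be a regular solution. It is the Lyapunov pair of the bounded gain $\Theta_i=-\Lambda_i^{-1}L_i$, with $\Theta_1=0$ on $Z$. Writing any $u\in\cU_t$ in the form \eqref{loop}, we get from \eqref{lyap}
\[
J(t,\xi;u)=\cP_t(\xi)+\sum_{i=1}^2\E\int_t^T\ang{\Lambda_iw_{[i]},w_{[i]}}\,ds\ \ge\ \cP_t(\xi)+\delta_1\|w\|^2
\]
for some $\delta_1>0$. With $t=0$ and $\xi=0$, this and \eqref{est} give uniform convexity. For general $(t,\xi)$, the minimum is $\cP_t(\xi)$, and it is attained exactly at $w=0$, which is the stated feedback. Since $\cP_t$ is the value function, \eqref{read} shows that the regular solution is unique.
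\end{proof}

Standard data are uniformly convex. Hence Theorem~\ref{synth} shows that (i) implies (ii) and (iv), and the proof of Theorem~\ref{class} is complete.

\section{Particular cases}

\subsection{The deterministic first controller: $Z=\{0,T\}$, $\Pi=0$, $\theta=0$}

Here $\ol X_t=\E X_t$ for $t<T$, and $\widehat P_1=\widehat P_2=I\otimes P_1$. The first equation of \eqref{ric} is the classical Riccati equation of the second controller acting alone. Block inversion of $\Lambda_2$ turns the other one into the second Riccati equation of \cite{HT}. For standard data we recover \cite[Theorem 3.2]{HT}. Note that \eqref{cost} omits the factor $\frac12$ used in the cost there.

\subsection{Common noise and sampling: $\theta=\alpha$ in every gap}

Now $\Xi=0$. If $Z=\{0,T\}$ and $\Pi\ne I$ is constant, the first controller sees the common noise $\Pi W$. The equation for $P_1$ can then be solved first, as in conditional mean-field control~\cite{Graber,Pham}.

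If $Z$ is finite and $\Pi=0$, the first controller learns the past at the times of $Z$. The equation for $P_1$ restarts from $P_2$ at each of these times, and \eqref{ric} is solved backward, one gap after another. Theorem~\ref{synth} allows any closed set of report times, including Cantor sets of positive measure.

\subsection{Noise known up to its sign: $Z=\{0,T\}$, $\Pi=0$, $\theta=T$}

In this case $\cG_t=\sigma(W_qW_r':q,r\le t)$ for $t<T$, and
\[
\widehat P_1=I\otimes P_2,\qquad \widehat P_2=I\otimes P_1.
\]
Each Riccati equation thus takes its noise weight from the other.

Although $E_tW_t=0$, this information can be very valuable. Take $n=d=1$ and
\[
dX=(-X+u^1)\,ds+2X\,dW,\qquad X_0=1,\qquad J=\E\int_0^T(X^2+|u|^2)\,ds.
\]
Use the feedback $u^1=-4\ol X$, and put $m_i=\E|X^{(i)}|^2$. By \eqref{filter},
\[
\dot m_1=-2m_1+4m_2,\qquad \dot m_2=4m_1-10m_2.
\]
The matrix of this system has negative trace and positive determinant. So the optimal cost stays bounded as $T\to\infty$.

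For a deterministic first controller, \eqref{ric} gives instead
\[
P_1(t)=\tfrac12\big(e^{2(T-t)}-1\big),\qquad -\dot P_2=4P_1+1-2P_2-P_2^2,\qquad 0<t<T.
\]
The forcing term $4P_1$ tends to infinity with $T-t$. Hence the optimal cost $P_2(0)$ tends to infinity with $T$.

\subsection{Three filtrations that are not elementary}

In each example below, $\cG_t\ne\cF_t$ for $0<t<T$. If $\bG$ were elementary, it would therefore have the single gap $(0,T)$, and \eqref{hidden} would give
\begin{equation}\label{test}
E_sW_t=E_tW_t=\int_0^t\Pi\,dW,\qquad 0<t<s<T.
\end{equation}

\emph{A constant delay.} Let $\cG_t=\cF_{(t-\tau)^+}$ with $0<\tau<T$. For $t>0$ and $t+\tau\le s<T$ we have $E_sW_t=W_t\ne E_tW_t$. This contradicts \eqref{test}.

\emph{A noisy sensor.} Let $d=2$, and let $\bG$ be generated by $O_t=\int_0^tW^1_r\,dr+W^2_t$. The filtering error $W^1_t-E_tW^1_t$ has variance $\tanh t$. Its covariance with $O_s$ is $(s-t)\tanh t\ne0$. This contradicts \eqref{test}.

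\emph{The absolute value.} Let $d=1$, and let $\bG$ be generated by $|W|$. Then \eqref{test} forces $\Pi=0$. Since $\bG$ is not trivial, $\theta>0$. So $W_qW_r$ would be a function of $|W|$ for $0<q<r<\theta$. This is false, because the signs of distinct excursions are conditionally independent and uniform given $|W|$.

By Theorem~\ref{class}, each of these filtrations admits a standard problem with two states for which \eqref{HT} fails with every choice of bounded deterministic gains.

\section{Singular control weights}

Two singular cases are treated in \cite[Section 5]{HT}. In both, $G>0$, one controller has a uniformly positive weight, and the columns of $D$ belonging to the other have a uniformly positive Gram matrix. Either case implies $R+D'D\gg0$. Indeed, $\ang{Ru,u}$ bounds one component of $u$, and $|Du|$ then bounds the other. The next theorem contains both cases and also allows $R=0$.

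\begin{theorem}
Let $\bG$ be elementary. Assume that $S=0$, $Q\ge0$, $R\ge0$, $G>0$ and $R+D'D\gg0$. Then \eqref{ric} has a unique regular solution, and the optimal control and value are those of Theorem~\ref{synth}.
\end{theorem}

\begin{proof}
We verify \eqref{uc} by the usual backward energy estimate. Let $X_0=0$ and put $\sigma=CX+Du\in\R^{nd}$. Since $(R+D'D)u=Ru+D'(\sigma-CX)$, we have
\begin{equation}\label{ubound}
|u|\le c\,(|Ru|+|\sigma|+|X|).
\end{equation}
It\^o's formula, \eqref{ubound} and Young's inequality give
\[
\E|X_t|^2+\E\int_t^T|\sigma|^2ds\le\E|X_T|^2+\E\int_t^T\Big(\tfrac12|\sigma|^2+|Ru|^2+c|X|^2\Big)ds.
\]
By Gronwall's inequality, $\|X\|^2+\|\sigma\|^2\le c\,(\E|X_T|^2+\|Ru\|^2)$. Moreover $|Ru|^2\le c\ang{Ru,u}$ and $|X_T|^2\le c\ang{GX_T,X_T}$. Together with \eqref{ubound}, these bounds give $\|u\|^2\le c\,J(0,0;u)$. So Theorem~\ref{synth} applies.
\end{proof}

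\begin{thebibliography}{99}

\bibitem{AW} H. Araki and E. J. Woods, Complete Boolean algebras of type I factors, Publ. Res. Inst. Math. Sci. Ser. A, 2 (1966), 157--242.

\bibitem{ABEH} S. Attal, K. Burdzy, M. \'Emery and Y. Hu, Sur quelques filtrations et transformations browniennes, S\'eminaire de Probabilit\'es XXIX, Lecture Notes in Math. 1613, Springer, 1995, 56--69.

\bibitem{Bismut} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, SIAM J. Control Optim., 14 (1976), 419--444.

\bibitem{CA} C. D. Charalambous and N. U. Ahmed, Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures, Part II: Applications, arXiv:1302.3416.

\bibitem{GR} A. Goswami and B. V. Rao, Conditional expectation of odd chaos given even, Stochastics Stochastics Rep., 35 (1991), 213--214.

\bibitem{Graber} P. J. Graber, Linear quadratic mean field type control and mean field games with common noise, with application to production of an exhaustible resource, Appl. Math. Optim., 74 (2016), 459--486.

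\bibitem{HT} Y. Hu and S. Tang, Mixed deterministic and random optimal control of linear stochastic systems with quadratic costs, Probab. Uncertain. Quant. Risk, 4 (2019); arXiv:1708.06547. Numbering refers to the arXiv version.

\bibitem{Janson} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{Mei} H. Mei, R. Wang, Q. Wei and J. Yong, Infinite horizon mean-field linear-quadratic optimal control problems with switching and indefinite-weighted costs, arXiv:2503.17622.

\bibitem{OAN} Y. Ouyang, S. M. Asghari and A. Nayyar, Optimal local and remote controllers with unreliable communication, arXiv:1606.07215.

\bibitem{Pham} H. Pham, Linear quadratic optimal control of conditional McKean--Vlasov equation with random coefficients and applications, Probab. Uncertain. Quant. Risk, 1 (2016); arXiv:1604.06609.

\bibitem{QXZ} Q. Qi, L. Xie and H. Zhang, Optimal control for stochastic systems with multiple controllers of different information structures, IEEE Trans. Automat. Control, 66 (2021), doi:10.1109/TAC.2020.3035625.

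\bibitem{SWX} J. Shi, G. Wang and J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information, arXiv:1804.07466.

\bibitem{Sun} J. Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities, ESAIM Control Optim. Calc. Var., 23 (2017), 1099--1127.

\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, SIAM J. Control Optim., 54 (2016), 2274--2308.

\bibitem{Tsirelson} B. Tsirelson, Nonclassical stochastic flows and continuous products, Probab. Surv., 1 (2004), 173--298.

\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework, arXiv:2612.20399.

\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, SIAM J. Control, 6 (1968), 681--697.

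\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, SIAM J. Control Optim., 51 (2013), 2809--2838.

\end{thebibliography}

\end{document}
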